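\documentclass[authoryear,preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\hat}{\widehat}
\journal{}

\begin{document}

\begin{frontmatter}

\title{An elementary consistency proof for a simulated Cram\'er--von Mises estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many models for spatial extremes are easy to simulate but have distribution functions that are costly to evaluate. For Gaussian location-scale mixtures, Dell'Oro, Gaetan and Opitz therefore estimate the mixing parameters by minimising a simulated Cram\'er--von Mises criterion. They prove consistency for i.i.d.\ data from a continuous distribution, assuming a compact, continuously parametrised and identifiable model, and inverse-transform simulation with common random numbers. We give a shorter proof under the same assumptions. It needs no convergence of the criterion over the parameter set, no covering argument and no Glivenko--Cantelli theorem. Its ingredients are a classical inequality between distribution functions, which we prove in a few lines, the binomial variance and Markov's inequality. An appendix gives a direct derivation of the upper-tail dependence coefficients of their exponential-Laplace mixture and corrects one formula.
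\end{abstract}

\end{frontmatter}

\section{Introduction}

Shifting or rescaling a Gaussian process by a random variable can strengthen its tail dependence while keeping simulation easy. Such mixtures are widely used for spatial extremes \citep{HOT2017,KHG2018}, although their likelihoods generally involve integrals over the latent variables. \citet{DGO2026} avoid these integrals by estimating in two steps. The Gaussian correlation is fitted to differences and ratios of the data. The mixing parameters are then fitted by matching the distributions of observed and simulated spatial averages.

The second step is an instance of minimum distance estimation \citep{Wolfowitz1957,Bolthausen1977,Pollard1980}. Simulated versions have been studied for density-based criteria \citep{NP2010}, for Cram\'er--von Mises criteria \citep{LB2017} and for the maximum mean discrepancy \citep{Briol2019}. Consistency of the version considered here is the one result that \citet{DGO2026} state as a formal proposition (Proposition~1, Section~S3 of their supplement). Their proof establishes uniform convergence of the criterion in two stages. The Glivenko--Cantelli theorem replaces the random integrand by a deterministic one. A finite net in a compact class of functions, together with the law of large numbers, then replaces the random integrating measure.

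When the criterion is a metric, a shorter route is available. The minimiser fits the data at least as well as the true parameter does, so the triangle inequality places the fitted distribution near the true one. This idea goes back to \citet{Wolfowitz1957}, and \citet{Briol2019} use it with simulation. The Cram\'er--von Mises criterion is not itself a metric, but it controls the cube of the Kolmogorov distance. Comparisons of this kind are classical for estimators without simulation; to our knowledge they originate with \citet{CB1968}, see also \citet{PS1982}. We claim neither idea as new. Our observation is that, written with quantile functions, the comparison holds for arbitrary distribution functions and matches the simulated criterion up to an additive constant. It can thus be applied directly to the observed and simulated step functions, and it also bounds their sampling errors.

The main objective of this paper is to prove the proposition of \citet{DGO2026} in this way, with its assumptions unchanged. Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:consistency} contains the whole proof.

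Two complements follow. Section~\ref{sec:mixtures} shows that, still under inverse-transform simulation, the argument allows a consistent first-step estimate to be plugged in and compactness to be replaced by a separation condition. \ref{app:tails}, which is independent of the rest, treats the upper tail of the model LSM1 of \citet{DGO2026}.

\section{Notation and definitions}\label{sec:notation}

\subsection{Distribution functions}

We write $\|\cdot\|$ for the supremum norm on $\R$ and $|\cdot|$ for the Euclidean norm. The quantile function $F^{-1}(u)=\inf\{x:F(x)\ge u\}$, $0<u<1$, of a cumulative distribution function (cdf) $F$ satisfies
\begin{equation}\label{eq:quantile}
F^{-1}(u)\le x\iff u\le F(x).
\end{equation}
If $F$ is continuous, then $F(F^{-1}(u))=u$. For any two cdfs $F$ and $H$, set
$$
D(F,H)=\int_0^1\left[u-H(F^{-1}(u))\right]^2du .
$$

\subsection{The simulated minimum distance estimator}

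Let $\{F_\theta:\theta\in\Theta\}$, $\Theta\subset\R^p$, be a family of cdfs. The data $X_1,\dots,X_n$ are i.i.d.\ with cdf $F_0=F_{\theta_0}$, and have order statistics $X_{(i)}$ and empirical cdf $\hat F_n$. Independently, $U_1,\dots,U_B$ are i.i.d.\ with the standard uniform cdf $K$, and have empirical cdf $\hat K_B$. We denote by $H_\theta$ the empirical cdf of the simulated sample $F_\theta^{-1}(U_1),\dots,F_\theta^{-1}(U_B)$. The criterion is
$$
Q_{n,B}(\theta)=\frac1n\sum_{i=1}^n\left[\frac{i-1/2}{n}-H_\theta(X_{(i)})\right]^2 ,
$$
and $\hat\theta=\hat\theta_{n,B}$ is any measurable $\Theta$-valued estimator with
\begin{equation}\label{eq:estimator}
Q_{n,B}(\hat\theta)\le\inf_{\theta\in\Theta}Q_{n,B}(\theta)+\eta_n ,\qquad 0\le\eta_n\to0 .
\end{equation}
This includes exact minimisers, as well as the tolerance $\eta_n=1/n$ allowed by \citet{DGO2026}.

\section{Consistency of the estimator}\label{sec:consistency}

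\begin{prop}[\citealp{DGO2026}]\label{prop:main}
Suppose that the following conditions hold.
\begin{enumerate}
\item The set $\Theta$ is compact, with $\theta_0$ in its interior.
\item The cdf $F_0$ is continuous and strictly increasing, each $G_\theta=F_\theta\circ F_0^{-1}$ has a continuous extension to $[0,1]$, and $G_\theta$ depends continuously on $\theta$ in the supremum norm.
\item For every $\theta\ne\theta_0$, $\int_0^1[G_\theta(t)-t]^2\,dt>0$.
\end{enumerate}
Then $\hat\theta\to\theta_0$ in probability as $n\to\infty$ and $B=B_n\to\infty$.
\end{prop}

\subsection{A cubic inequality}

\begin{lemma}\label{lem:cubic}
Any two cdfs $F$ and $H$ satisfy $\|F-H\|^3\le3D(F,H)$.
\end{lemma}

\noindent\textbf{Proof.}
Fix $x\in\R$. By \eqref{eq:quantile} and the monotonicity of $H$,
\begin{align*}
F(x)<u<H(x)&\implies F^{-1}(u)>x\implies H(F^{-1}(u))\ge H(x)>u,\\
H(x)<u<F(x)&\implies F^{-1}(u)\le x\implies H(F^{-1}(u))\le H(x)<u.
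\end{align*}
On the interval between $F(x)$ and $H(x)$, the integrand of $D(F,H)$ is therefore at least $[u-H(x)]^2$, whose integral over that interval is $|F(x)-H(x)|^3/3$.
\hfill$\square$

\medskip
Since $F_0$ is continuous, $n\hat F_n(F_0^{-1}(u))$ is binomial with parameters $n$ and $u$. The lemma gives
$$
\E\|\hat F_n-F_0\|^3\le3\,\E D(F_0,\hat F_n)=3\int_0^1\frac{u(1-u)}{n}\,du=\frac1{2n},
$$
and likewise $\E\|\hat K_B-K\|^3\le1/(2B)$. By Markov's inequality,
\begin{equation}\label{eq:delta}
\delta:=\|\hat F_n-F_0\|+\|\hat K_B-K\|\xrightarrow{p}0 .
\end{equation}
A reader who prefers to quote the Glivenko--Cantelli theorem for \eqref{eq:delta} can skip this computation.

\subsection{Proof of Proposition \ref{prop:main}}\label{sec:proof}

By \eqref{eq:quantile} we have $H_\theta=\hat K_B\circ F_\theta$, so
\begin{equation}\label{eq:simulation}
\|H_\theta-F_\theta\|\le\|\hat K_B-K\|\qquad\text{for all }\theta\in\Theta .
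\end{equation}
On the interval $((i-1)/n,i/n)$, the function $\hat F_n^{-1}$ equals $X_{(i)}$. The uniform law on this interval has mean $(i-1/2)/n$ and variance $1/(12n^2)$, so
\begin{equation}\label{eq:criterion}
D(\hat F_n,H_\theta)=Q_{n,B}(\theta)+\frac1{12n^2}.
\end{equation}
If $x=\hat F_n^{-1}(u)$, then $\hat F_n(x-)\le u\le\hat F_n(x)$, and continuity of $F_0$ gives $|u-F_0(x)|\le\|\hat F_n-F_0\|$. With \eqref{eq:simulation} we get $|u-H_{\theta_0}(x)|\le\delta$, and hence $D(\hat F_n,H_{\theta_0})\le\delta^2$. Lemma~\ref{lem:cubic}, \eqref{eq:estimator} and \eqref{eq:criterion} now yield
$$
\tfrac13\|\hat F_n-H_{\hat\theta}\|^3\le D(\hat F_n,H_{\hat\theta})\le D(\hat F_n,H_{\theta_0})+\eta_n\le\delta^2+\eta_n .
$$
By the triangle inequality through $H_{\hat\theta}$ and $\hat F_n$, together with \eqref{eq:simulation} and \eqref{eq:delta},
\begin{equation}\label{eq:bound}
\|F_{\hat\theta}-F_0\|\le\delta+(3\delta^2+3\eta_n)^{1/3}\xrightarrow{p}0 .
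\end{equation}

Finally, the function $\theta\mapsto\sup_t|G_\theta(t)-t|$ is at most $\|F_\theta-F_0\|$. It is continuous by Condition~2 and positive for $\theta\ne\theta_0$ by Condition~3. As $\Theta$ is compact, for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that
\begin{equation}\label{eq:separation}
\|F_\theta-F_0\|\ge c_\varepsilon\qquad\text{for all }\theta\in\Theta\text{ with }|\theta-\theta_0|\ge\varepsilon .
\end{equation}
From \eqref{eq:bound} and \eqref{eq:separation}, $\Pr(|\hat\theta-\theta_0|\ge\varepsilon)\to0$.
\hfill$\square$

\section{Application to Gaussian location-scale mixtures}\label{sec:mixtures}

Among Conditions 1--3, the bound \eqref{eq:bound} uses only the continuity of $F_0$. The simulation enters it only through \eqref{eq:simulation}. These two facts let us account for the first estimation step, which Proposition~\ref{prop:main} leaves aside.

\subsection{Plugging in the first step}

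Consider the process $X(\mathbf s)=S+R\,W(\mathbf s)$, where $W$ is a standardised Gaussian process independent of $(S,R)$, $R>0$, and $\theta$ indexes the law of $(S,R)$. The data $X_1,\dots,X_n$ are now the averages, over a fixed finite set of sites, of $n$ independent replicates. If the corresponding average $\bar W$ of $W$ has standard deviation $\sigma>0$, their cdf is
$$
F_{\theta,\sigma}(x)=\E_\theta\,\Phi\left(\frac{x-S}{R\sigma}\right),
$$
where $\Phi$ is the standard Gaussian cdf. Let $\sigma_0>0$ be the true value, and put $F_\theta=F_{\theta,\sigma_0}$.

\begin{prop}\label{prop:plugin}
Let $\Theta\subset\R^p$ be any set containing $\theta_0$, and suppose that for each $\varepsilon>0$ the separation condition \eqref{eq:separation} holds with some $c_\varepsilon>0$. Let $\hat\sigma>0$ converge to $\sigma_0$ in probability, and let $\hat\theta$ satisfy \eqref{eq:estimator} with $H_\theta$ the empirical cdf of $F_{\theta,\hat\sigma}^{-1}(U_b)$, $b=1,\dots,B$. Then $\hat\theta\to\theta_0$ in probability as $n\to\infty$ and $B=B_n\to\infty$.
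\end{prop}

\noindent\textbf{Proof.}
The cdf $F_0$ is continuous by dominated convergence. The derivative of $\Phi(z/\sigma)$ with respect to $\log\sigma$ has absolute value at most $\sup_y|y|\Phi'(y)<1$. Hence \eqref{eq:simulation} can be replaced by
$$
\|H_\theta-F_\theta\|\le\|\hat K_B-K\|+|\log(\hat\sigma/\sigma_0)|\qquad\text{for all }\theta\in\Theta .
$$
Add the last term to $\delta$, which still tends to zero in probability. The inequalities of Section~\ref{sec:proof} hold for each realisation, whatever the dependence between $\hat\sigma$ and the data. Thus \eqref{eq:bound} remains valid, and \eqref{eq:separation} gives the result.
\hfill$\square$

\subsection{Examples}

In the models LM1 and LSM1 of \citet{DGO2026}, $S=E/\lambda$, where $E$ is standard exponential and independent of $R$. In LM1, $R=1$; in LSM1, $R^2$ is exponential with rate $1/2$. In both cases the cdf $L$ of $R\bar W$ is strictly increasing and does not depend on $\lambda$. Therefore $F_\lambda(0)=\E L(-E/\lambda)$ is strictly increasing in $\lambda$, and for $0<\varepsilon<\lambda_0$ condition \eqref{eq:separation} holds with
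$$
c_\varepsilon=\min_{\pm}|F_{\lambda_0\pm\varepsilon}(0)-F_{\lambda_0}(0)|>0 .
$$
Proposition~\ref{prop:plugin} thus applies to these two models on the whole parameter set $(0,\infty)$.

\section{Conclusions}

Consistency of the simulated estimator follows from comparing the criterion at just two parameter values, $\theta_0$ and $\hat\theta$. The criterion is small at the first, hence at the second, and Lemma~\ref{lem:cubic} turns this into closeness of the fitted and true cdfs. Compactness serves only to pass from cdfs to parameters.

Like the original proposition, our consistency results assume inverse-transform simulation. If $S$, $R$ and $\bar W$ are instead simulated separately, the proof applies once $\sup_\theta\|H_\theta-F_\theta\|\to0$ in probability has been verified for the model at hand. The iterative copula procedure of \citet{DGO2026}, in which the transformed data depend on $\theta$, is not covered.

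\appendix

\section{Upper-tail dependence of LSM1}\label{app:tails}

\citet{DGO2026} obtain the tail coefficients of LSM1 from Propositions 1, 5 and 6 of \citet{EOW2019}. They can also be computed directly. Let $S$ and $R^2$ be exponential with rates $\lambda$ and $1/2$, and let $(W_1,W_2)$ be standard Gaussian with correlation $\rho\in(-1,1)$, these three objects being independent. Put $V_j=RW_j$, $M=\min(V_1,V_2)$ and $a=\sqrt{(1+\rho)/2}<1$. The upper-tail coefficients of $(S+V_1,S+V_2)$ are
$$
\chi=\lim_{x\to\infty}\frac{\Pr(S+M>x)}{\Pr(S+V_1>x)},\qquad
\bar\chi=\lim_{x\to\infty}\frac{2\log\Pr(S+V_1>x)}{\log\Pr(S+M>x)}-1 .
$$

\begin{prop}
For $\lambda<1$, $\chi=(1-\lambda^2)\,\E e^{\lambda M}>0$, and for $\lambda\ge1$, $\chi=0$. For every $\lambda>0$,
$$
\bar\chi=\frac{2\min(\lambda,1)}{\min(\lambda,1/a)}-1 .
$$
\end{prop}

\noindent\textbf{Proof.}
Since $\E e^{tV_1}=\E e^{t^2R^2/2}=1/(1-t^2)$ for $|t|<1$, the variable $V_1$ is standard Laplace. Moreover $M\le(V_1+V_2)/2$, which has the law of $aV_1$. In particular $\E e^{M}<\infty=\E e^{V_1}$. For any $V$ independent of $S$, monotone convergence gives the Pareto case of the lemma of \citet{Breiman1965}:
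$$
e^{\lambda x}\,\Pr(S+V>x)=\E\min(e^{\lambda x},e^{\lambda V})\longrightarrow\E e^{\lambda V}\in(0,\infty].
$$
Taking $V=M$ and $V=V_1$ gives $\chi$ for $\lambda\le1$.

Say that $V$ has rate $r>0$ if $\log\Pr(V>x)\sim-rx$ as $x\to\infty$. Then $V_1$ has rate $1$, and $M$ has rate $1/a$. For the latter, the upper bound comes from the comparison with $aV_1$, and the lower bound from
$$
\Pr(M>x)\ge\Pr\bigl(R>\sqrt{x/a}\bigr)\,\Pr\bigl(\min(W_1,W_2)>\sqrt{ax}\bigr)\ge e^{-x/(2a)}\,e^{-x/(2a)-O(\sqrt x)},
$$
where we integrate the Gaussian density over $[\sqrt{ax},\sqrt{ax}+1]^2$.

If $V$ has rate $r$ and is independent of $S$, then $S+V$ has rate $\min(\lambda,r)$. The upper bound is Markov's inequality for $e^{t(S+V)}$ with $0<t<\min(\lambda,r)$, and the lower bound follows from the events $\{V>x\}$ and $\{S>x,V>0\}$. So $S+V_1$ and $S+M$ have rates $\min(\lambda,1)$ and $\min(\lambda,1/a)$, which gives $\bar\chi$. For $\lambda>1$ the second rate exceeds the first, so $\chi=0$.
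\hfill$\square$

\medskip
For $\lambda>1$ the formula reads $\bar\chi=\max\{2/\lambda-1,\sqrt{2(1+\rho)}-1\}$. Equation~(4) of \citet{DGO2026} has $\rho$ as the second entry. That is the coefficient of the Gaussian pair $(W_1,W_2)$, whereas the relevant one belongs to the Laplace pair $(V_1,V_2)$. The two formulas differ exactly when $\lambda>1/a$. The values of $\chi$, and hence the dependence classes, agree with theirs.

\end{document}
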